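# The Balanced Flow Algorithm for Linear Fisher Markets Is Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Devanur, Papadimitriou, Saberi, and Vazirani introduced balanced flows in their primal–dual algorithm for the linear Fisher market. The known bound on the running time of this algorithm depends on the utilities and the budgets. In this paper, we prove that the algorithm is strongly polynomial. If $n$ is the total number of buyers and goods, then it reaches an exact equilibrium in $O(n^{7/2})$ phases for arbitrary real data. For rational data, all intermediate prices have polynomial encoding length.

*Keywords:* balanced flow, Fisher market, primal–dual algorithm, strongly polynomial algorithm

## 1. Introduction

The algorithm of Devanur, Papadimitriou, Saberi, and Vazirani [1], which we call the DPSV algorithm, was the first combinatorial polynomial-time algorithm for the linear Fisher market. It repeatedly computes a balanced flow and raises the prices of the goods wanted by the buyers with the most unspent money. Many later algorithms for markets follow this pattern (see, e.g., [2, 3, 4, 5]). One iteration is now well understood. Darwish and Mehlhorn [6] computed a balanced flow by one parametric maximum flow computation [7], and Kamiyama [8] reduced this task to finding a lexicographically optimal flow [9, 10].

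The number of iterations is less well understood. The analysis in [1] gives $O(n^2(\log n+n\log U+\log M))$ phases of at most $n$ iterations each. Here $n$ is the total number of buyers and goods, the data are integers, $U$ is the largest utility, and $M$ is the total budget. The existence of a strongly polynomial algorithm was left open in [1]. Orlin [11] settled this question with a different algorithm, based on scaling, and Végh [12] gave another one. Both algorithms record the edges that carry a large flow, and use a special subroutine to jump over scales at which no new such edge appears. The strongly polynomial algorithms for linear exchange markets [13] and Arctic auctions [14] also have a subroutine of this kind.

In this paper, we prove that the DPSV algorithm is itself strongly polynomial, without scaling, contraction, rounding, perturbation, or jumps. It stops at an exact equilibrium after $O(n^{7/2})$ phases, even if the data are irrational or degenerate. To the best of our knowledge, no bound depending only on $n$ was known. (Section 4 states the algorithm in full, including a convention for buyers who lose all their edges. The resulting running time is larger than the $O(n^4\log n)$ time of Orlin's algorithm.) The result is a counterpart for markets of the theorem of Goldberg and Tarjan [15] on canceling minimum mean cycles.

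The analysis in [1] uses the sum of the squared surpluses, which is governed by the largest surpluses. However, a balanced flow is lexicographically optimal, and thus it minimizes the sum of any convex function of the surpluses (see [10, 16]). We use a truncated logarithm to observe the algorithm at the scale at which the next edge with a large flow appears. This scale may be arbitrarily far below the largest surplus. Nevertheless, every phase passes through it, because every phase drives some surplus to zero. We show that it can be passed only $O(n^{5/2})$ times.

## 2. Preliminaries

We write $\mathbb{R}_+$ and $\mathbb{R}_{++}$ for the non-negative and the positive real numbers. If $\xi$ is a real function on a finite set and $X$ is a subset, then $\xi(X)$ is the sum of $\xi$ over $X$.

A *linear Fisher market* consists of disjoint non-empty finite sets $B$ of buyers and $G$ of goods, budgets $e\colon B\to\mathbb{R}_{++}$, and utilities $u\colon B\times G\to\mathbb{R}_+$. As usual, we assume that every buyer has positive utility for some good, and that every good has positive utility for some buyer. Define $V:=B\cup G$ and $n:=|V|$, and let $m$ be the number of positive utilities.

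For prices $p\colon G\to\mathbb{R}_{++}$, define
$$\alpha_p(i):=\max_{j\in G}\frac{u(i,j)}{p(j)},\qquad E(p):=\Big\{(i,j)\in B\times G \ \Big|\ \frac{u(i,j)}{p(j)}=\alpha_p(i)\Big\}.$$
For $X\subseteq V$, let $\Gamma_p(X)$ be the set of neighbors of $X$ in the undirected graph $(V,E(p))$.

It is convenient to separate the capacities of the goods from their prices. An *equality network* is a triple $N=(p,c,D)$ of prices $p$, capacities $c\colon G\to\mathbb{R}_{++}$, and a set $D\subseteq B$ of *dropped* buyers. Its edge set is $E(N):=\{(i,j)\in E(p)\mid i\notin D\}$. A *flow* in $N$ is a function $f\colon B\times G\to\mathbb{R}_+$ with the following properties.

- $f$ vanishes outside $E(N)$.
- $\sum_{i\in B}f(i,j)=c(j)$ for every good $j$.
- The *surplus* $\gamma_f(i):=e(i)-\sum_{j\in G}f(i,j)$ is non-negative for every buyer $i$.

We call $N$ *feasible* if it has a flow. By the max-flow min-cut theorem, this holds if and only if $c(S)\le e(\Gamma_p(S)\setminus D)$ for every $S\subseteq G$.

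For $X\subseteq V$, define $\sigma_N(X):=e(X\cap B)-c(X\cap G)$. Let $\mathrm{out}_f(X)$ be the sum of $f(i,j)$ over $i\in X$ and $j\notin X$, and let $\mathrm{in}_f(X)$ be the sum over $i\notin X$ and $j\in X$. Every flow $f$ in $N$ satisfies
$$\sigma_N(X)=\gamma_f(X\cap B)+\mathrm{out}_f(X)-\mathrm{in}_f(X).\tag{1}$$
In particular, $T(N):=\sigma_N(V)$ is the total surplus of every flow. We call $p$ *equilibrium prices* if $N=(p,p,\emptyset)$ is feasible and $T(N)=0$.

An algorithm is *strongly polynomial* if it performs a number of arithmetic operations and comparisons that is polynomial in $n$, and if, on rational input, the encoding lengths of all numbers it computes are polynomial in the input length.

## 3. Balanced Flows

In this section, we prove three lemmas on balanced flows. Let $N=(p,c,D)$ be a feasible equality network. A flow $f$ in $N$ is *balanced* if it minimizes $\sum_{i\in B}\gamma_f(i)^2$. By strict convexity, all balanced flows have the same surplus function, which we denote by $\gamma_N$. Define
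$$\delta(N):=\max_{i\in B}\gamma_N(i),\qquad Q(N):=\sum_{i\in B}\gamma_N(i)^2.$$
We define the *level* of each vertex $v\in V$ by
$$\lambda_N(v):=\begin{cases}\gamma_N(v)&\text{if }v\in B\setminus D,\\ -1&\text{if }v\in D,\\ \max\{\gamma_N(i)\mid (i,v)\in E(N)\}&\text{if }v\in G.\end{cases}$$
The maximum exists because $N$ is feasible and $c$ is positive. The first lemma restates the basic property of balanced flows from [1].

**Lemma 1.** *Let $f$ be a balanced flow in $N$.*

(a) *For every $(i,j)\in E(p)$, we have $\lambda_N(i)\le\lambda_N(j)$. Equality holds if $f(i,j)>0$.*

(b) *If $z\ge0$ and $L=\{v\in V\mid\lambda_N(v)=z\}$, then $\sigma_N(L)=z\,|L\cap B|$.*

*Proof.* The inequality in (a) follows from the definition. Suppose that $f(i,j)>0$ and that $\gamma_N(k)>\gamma_N(i)$ for some $(k,j)\in E(N)$. Moving a small amount of flow from $(i,j)$ to $(k,j)$ decreases the sum of the squared surpluses, which is a contradiction. This proves (a). By (a), $\mathrm{in}_f(L)=\mathrm{out}_f(L)=0$, and (b) follows from (1). ∎

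For feasible equality networks $N=(p,c,D)$ and $N'=(p',c',D')$, we write $N\to N'$ if $c\le c'$ and some balanced flow in $N$ vanishes outside $E(N')$. For a continuously differentiable convex function $\varphi\colon\mathbb{R}_+\to\mathbb{R}$, define
$$\Delta_\varphi(x,y):=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)\ \ge 0.$$
The next lemma is a quantitative form of the known fact that a balanced flow minimizes $\sum_i\varphi(\gamma_f(i))$ for every such $\varphi$ (cf. [10, 16]).

**Lemma 2.** *If $N\to N'$, then*
$$\sum_{i\in B}\big(\varphi(\gamma_N(i))-\varphi(\gamma_{N'}(i))\big)\ \ge\ \sum_{i\in B}\Delta_\varphi(\gamma_N(i),\gamma_{N'}(i))+\sum_{j\in G}\varphi'(\lambda_{N'}(j))\,(c'(j)-c(j)).$$

*Proof.* Let $f$ be a balanced flow in $N$ that vanishes outside $E(N')$, and let $f'$ be a balanced flow in $N'$. The left-hand side minus the first sum on the right-hand side equals
$$\sum_{i\in B}\varphi'(\gamma_{N'}(i))\,(\gamma_N(i)-\gamma_{N'}(i))=\sum_{(i,j)\in E(N')}\varphi'(\lambda_{N'}(i))\,(f'(i,j)-f(i,j)).$$
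Replace $\lambda_{N'}(i)$ by $\lambda_{N'}(j)$ in the last sum. By Lemma 1(a) and the monotonicity of $\varphi'$, the terms containing $f'$ do not change, and the terms containing $-f$ do not increase. The result is the second sum on the right-hand side. ∎

The principle that an edge with a large flow stays tight goes back to Orlin [17, 11]. The following version is close to a lemma of Garg and Végh [13]. We need a conclusion about levels, and we need it in every network with larger capacities.

**Lemma 3.** *Let $N=(p,c,D)$ and $N'=(p',c',D')$ be feasible, and assume that $c\le c'$. If $f$ is a flow in $N$ and $f(i,j)>T(N)$, then $\lambda_{N'}(i)=\lambda_{N'}(j)$.*

*Proof.* Define $r(k):=\alpha_p(k)/\alpha_{p'}(k)$ for $k\in B$, and $r(l):=p'(l)/p(l)$ for $l\in G$. Then
$$\frac{u(k,l)}{\alpha_{p'}(k)\,p'(l)}=\frac{r(k)}{r(l)}\cdot\frac{u(k,l)}{\alpha_p(k)\,p(l)}.$$
Thus, if $(k,l)\in E(p)$, then $r(k)\le r(l)$, and equality implies $(k,l)\in E(p')$. If $(k,l)\in E(p')$, then $r(k)\ge r(l)$.

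Define $\kappa(v):=(r(v),\lambda_{N'}(v))$, and order these pairs lexicographically. Let $f'$ be a balanced flow in $N'$. By the above observations and Lemma 1(a) for $N'$,
$$f(k,l)>0\ \Longrightarrow\ \kappa(k)\le\kappa(l),\qquad f'(k,l)>0\ \Longrightarrow\ \kappa(k)\ge\kappa(l).$$
In particular, $\kappa(i)\le\kappa(j)$. Suppose that $\kappa(i)<\kappa(j)$, and define $X:=\{v\in V\mid\kappa(v)\ge\kappa(j)\}$. Then $\mathrm{out}_f(X)=0$, $\mathrm{in}_f(X)\ge f(i,j)$, and $\mathrm{in}_{f'}(X)=0$. By (1),
$$\sigma_N(X)\le T(N)-f(i,j)<0\le\sigma_{N'}(X).$$
This contradicts $c\le c'$. Hence $\kappa(i)=\kappa(j)$. ∎

## 4. The DPSV Algorithm

In this section, we state the algorithm of [1] and extract the property of it that we need.

**Step 1.** For each good $j$, set
$$p(j):=\frac{\min_{i\in B}e(i)}{|G|}\cdot\max_{i\in B}\frac{u(i,j)}{\max_{l\in G}u(i,l)}.$$

**Step 2.** Set $D:=\emptyset$, and compute a balanced flow $f$ in $(p,p,D)$. If all surpluses are zero, then output $p$ and $f$, and halt. Otherwise, let $I$ be the set of buyers with maximum surplus.

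**Step 3.** Set $J:=\Gamma_p(I)$. Add to $D$ every buyer $i\notin I$ with $\Gamma_p(\{i\})\subseteq J$. Compute
$$x_1:=\min_{\emptyset\ne S\subseteq J}\frac{e(\Gamma_p(S)\cap I)}{p(S)},\qquad x_2:=\min\Big\{\frac{\alpha_p(i)\,p(j)}{u(i,j)}\ \Big|\ i\in I,\ j\in G\setminus J,\ u(i,j)>0\Big\},$$
where $\min\emptyset:=\infty$. Multiply the price of every good in $J$ by $x:=\min\{x_1,x_2\}$. If $x_1\le x_2$ (a set goes tight), then go to Step 2. Otherwise (a new edge appears), go to Step 4.

**Step 4.** Compute a balanced flow $f$ in $(p,p,D)$. While there are $k\in B\setminus I$ and $j\in\Gamma_p(I)$ with $f(k,j)>0$, add $k$ to $I$. Go to Step 3.

An *iteration* is one execution of Step 3, together with the following Step 4 if there is one. A *phase* consists of the iterations between two consecutive executions of Step 2. The buyers added in Step 4 are those that have a residual path to $I$ in the terminology of [1].

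The set $D$ only makes a convention explicit. In [1], the edges between $B\setminus I$ and $J$ are deleted when the prices in $J$ rise. A buyer outside $I$ whose best goods all lie in $J$ is then left without edges. We record such buyers in $D$, and restore their edges in the next phase. All proofs below remain valid if $D$ is also emptied at the beginning of Step 4.

After Step 1, every good is incident to an edge of $E(p)$, and $p(G)\le\min_i e(i)$. Thus, $(p,p,\emptyset)$ is feasible.

A *descent* from $M_0$ to $M_h$ is a sequence $M_0\to M_1\to\dots\to M_h$ of feasible equality networks with $h\le n$, for which there are $\ell\in\{1,\dots,h\}$ and buyers $i_1,\dots,i_\ell$ such that
$$\gamma_{M_0}(i_1)=\delta(M_0)>0,\qquad \gamma_{M_t}(i_{t+1})\ge\gamma_{M_t}(i_t)\ \ (1\le t<\ell),\qquad\gamma_{M_\ell}(i_\ell)=0.$$
By telescoping, every non-decreasing function $\xi\colon\mathbb{R}_+\to\mathbb{R}$ then satisfies
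$$\sum_{t=1}^{\ell}\big(\xi(\gamma_{M_{t-1}}(i_t))-\xi(\gamma_{M_t}(i_t))\big)\ \ge\ \xi(\delta(M_0))-\xi(0).\tag{2}$$

The next two lemmas are essentially contained in [1]. We include proofs in our notation.

**Lemma 4.** *Every phase has at most $|G|$ iterations. If a phase starts with prices $p$ and ends with prices $q$, then there is a descent from $(p,p,\emptyset)$ to $(q,q,\emptyset)$.*

*Proof.* We show that the following statements hold at the beginning of every iteration.

- (A) $N:=(p,p,D)$ is feasible, $f$ is a balanced flow in $N$, and $I\cap D=\emptyset$.
- (B) $f(k,j)=0$ for all $k\in B\setminus I$ and $j\in\Gamma_p(I)$.
- (C) $\gamma_N(i)>0$ for all $i\in I$.

If a phase starts with a feasible network, then (A) and (C) are clear in its first iteration, and (B) follows from Lemma 1(a).

Consider an iteration that starts with (A)–(C). We have $x_1>1$ by (B) and (C), and $x_2>1$ by the definition of $J$. Let $N'=(p',p',D')$ be the network after Step 3. Since $1<x\le x_2$, the set $E(N')$ is obtained from $E(N)$ as follows. All edges between $B\setminus I$ and $J$ are deleted. If $x=x_2$, then one or more edges between $I$ and $G\setminus J$ are added. By (B), $f$ vanishes outside $E(N')$.

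By the definition of $x_1$ and the max-flow min-cut theorem, the buyers in $I$ can pay $x_1p(j)$ for every $j\in J$ along edges of $E(p)$ within their budgets. Multiply these payments by $x/x_1$, and let the other buyers pay as in $f$. This gives a flow $g$ in $N'$. Hence $N'$ is feasible and $N\to N'$.

Assume that $x_1\le x_2$. Let $S$ attain $x_1$, and define $X:=S\cup(\Gamma_p(S)\cap I)$. Then $\sigma_{N'}(X)=0$, and no edge of $E(N')$ joins $S$ to a buyer outside $X$. By (1), $\gamma_{N'}$ vanishes on $X\cap B$, which is a non-empty subset of $I$. Moreover, $(p',p',\emptyset)$ is feasible and $N'\to(p',p',\emptyset)$.

Assume that $x_2<x_1$. Then $\gamma_g$ is positive on $I$. Let $L$ be the set of vertices of level $0$ in $N'$. By Lemma 1, $\sigma_{N'}(L)=0$, and no edge of $E(N')$ joins a good in $L$ to a buyer outside $L$. By (1), $\gamma_g$ vanishes on $L\cap B$. Thus $L\cap I=\emptyset$, that is, $\gamma_{N'}$ is positive on $I$.

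If Step 4 adds a buyer $k$ because of a good $j$ adjacent to $i\in I$, then $k\notin D'$, and Lemma 1(a) gives $\gamma_{N'}(k)=\lambda_{N'}(j)\ge\gamma_{N'}(i)$. Hence Step 4 does not change $\min_{i\in I}\gamma_{N'}(i)$, and (A)–(C) hold in the next iteration. The set $J$ is strictly larger in that iteration.

Therefore, the phase has $\ell\le|G|\le n-1$ iterations. Let $M_0$ be its initial network, let $M_t$ be the network after Step 3 of its $t$th iteration, and let $M_{\ell+1}:=(q,q,\emptyset)$. Let $i_t$ minimize $\gamma_{M_t}$ over the set $I$ used in Step 3 of the $t$th iteration. By what we have shown, these networks and buyers form a descent. ∎

**Lemma 5.** *If there is a descent from $N$ to $N'$, then $Q(N')\le(1-n^{-2})\,Q(N)$.*

*Proof.* Define $d_t:=\gamma_{M_{t-1}}(i_t)-\gamma_{M_t}(i_t)$ for $1\le t\le\ell$. Apply Lemma 2 with $\varphi(x)=x^2$ to each step of the descent. Since goods have non-negative levels, we obtain $Q(N)-Q(N')\ge\sum_t d_t^2$. By (2), $\sum_t d_t\ge\delta(N)$. The Cauchy–Schwarz inequality gives $\sum_t d_t^2\ge\delta(N)^2/n\ge Q(N)/n^2$. ∎

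## 5. Main Result

**Theorem 1.** *For every linear Fisher market with real utilities and budgets, the DPSV algorithm outputs equilibrium prices after at most $30n^{7/2}$ phases and $30n^{9/2}$ iterations. For rational data, all intermediate prices have polynomial encoding length, and the algorithm is strongly polynomial.*

The bound on the number of phases comes from the following statement, which does not refer to the algorithm.

**Theorem 2.** *Let $N_0,N_1,\dots,N_s$ be feasible equality networks of one market. If there is a descent from $N_t$ to $N_{t+1}$ for every $t<s$, then $s\le30n^{7/2}$.*

### 5.1. The number of descents

Let $c_t$ be the capacity function of $N_t$. Notice that $c_0\le c_1\le\dots\le c_s$. For each $t<s$, fix a balanced flow $f_t$ in $N_t$. Let $\mathcal P_t$ be the partition of $V$ into the connected components of the graph with the edge set
$$\{(i,j)\mid f_\tau(i,j)>T(N_\tau)\text{ for some }\tau\le t\}.$$
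These partitions can only become coarser. Thus, $\{0,\dots,s-1\}$ splits into at most $n$ intervals on which $\mathcal P_t$ is constant.

Fix one such interval $\{a,\dots,b\}$, and let $\mathcal P$ be its partition. A descent starts at $N_b$, so $T(N_b)>0$. Define
$$\theta:=n^2\,T(N_b),\qquad R:=\theta\exp(\sqrt n).$$
Notice that this scale is determined by the end of the interval.

We call a feasible equality network $N=(p,c,D)$ *intermediate* if $c_a\le c\le c_b$. All networks in the descents between $N_a$ and $N_b$ are intermediate. For $H\in\mathcal P$, define
$$w_N(H):=\sigma_N(H)+(n+1)\theta.$$
This quantity does not increase when the capacities increase. The next lemma says that it is small whenever $H$ contains a good of low level.

**Lemma 6.** *Let $N$ be intermediate, and let $H\in\mathcal P$. Then $w_N(H)\ge n\theta$. Moreover, $w_N(H)\le2n(\lambda_N(j)+\theta)$ for every $j\in H\cap G$.*

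*Proof.* If $i$ and $j$ lie in different members of $\mathcal P$, then $f_b(i,j)\le T(N_b)$. By (1), every $H'\in\mathcal P$ satisfies
$$\sigma_N(H')\ge\sigma_{N_b}(H')\ge-\mathrm{in}_{f_b}(H')\ge-\theta.$$
This proves the first claim.

We have $c_\tau\le c$ for all $\tau\le a$. By Lemma 3, $\lambda_N$ is constant on each member of $\mathcal P=\mathcal P_a$. Thus, the set $L$ of vertices of level $\lambda_N(j)$ is the union of $H$ and at most $n-1$ other members of $\mathcal P$. By Lemma 1(b),
$$\sigma_N(H)\le\sigma_N(L)+(n-1)\theta\le n\lambda_N(j)+(n-1)\theta.$$
Since $\lambda_N(j)\ge0$, the second claim follows. ∎

For $x\in\mathbb{R}_+$, define
$$\rho(x):=\min\{x+\theta,R\},\qquad\varphi(x):=\frac{\rho(x)}{R}-1-\ln\frac{\rho(x)}{R}.$$
Then $\varphi'(x)=1/R-1/\rho(x)$. Hence $\varphi$ is convex and continuously differentiable, and $0\le\varphi\le\sqrt n$.

Let $x\ge y$, and put $d:=\ln(\rho(x)/\rho(y))\ge0$. Since $\varphi'(y)\le0$ and $x-y\ge\rho(x)-\rho(y)$, we have
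$$\Delta_\varphi(x,y)\ge\varphi(x)-\varphi(y)-\varphi'(y)(\rho(x)-\rho(y))=\exp(d)-1-d\ge\frac{d^2}{2}.\tag{3}$$

For each intermediate network $N$, define
$$\Phi(N):=\sum_{i\in B}\varphi(\gamma_N(i)),\qquad\Psi(N):=\sum_{H\in\mathcal P}\ln\frac{\min\{w_N(H),4nR\}}{n\theta},\qquad\Pi(N):=\Phi(N)+5n\Psi(N).$$
Rebalancing decreases $\Phi$. Raising the capacities may increase $\Phi$, and the role of $\Psi$ is to pay for this increase. By Lemma 6 and $n\ge2$,
$$0\le\Pi(N)\le n^{3/2}+5n^2(\sqrt n+\ln4)\le11n^{5/2}.\tag{4}$$

**Lemma 7.** *Let $N$ and $N'$ be intermediate networks with $N\to N'$, and let $i\in B$. Define*
$$d:=\max\Big\{0,\ \ln\frac{\rho(\gamma_N(i))}{\rho(\gamma_{N'}(i))}\Big\}.$$
*Then $\Pi(N)-\Pi(N')\ge d^2/2$.*

*Proof.* Write $N=(p,c,D)$ and $N'=(p',c',D')$. No term of $\Psi$ increases from $N$ to $N'$. Call the step $N\to N'$ *short* if $w_N(H)\le2w_{N'}(H)$ for every $H\in\mathcal P$ with $w_{N'}(H)<2nR$. We first prove that every short step between intermediate networks satisfies
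$$\Phi(N)-\Phi(N')+4n\,(\Psi(N)-\Psi(N'))\ \ge\ \sum_{k\in B}\Delta_\varphi(\gamma_N(k),\gamma_{N'}(k)).\tag{5}$$
For $H\in\mathcal P$, define
$$\Lambda(H):=-\sum_{j\in H\cap G}\varphi'(\lambda_{N'}(j))\,(c'(j)-c(j)).$$
By Lemma 2, it suffices to show that $\Lambda(H)$ is at most $4n$ times the decrease of the term of $H$ in $\Psi$.

If $w_{N'}(H)\ge2nR$, then Lemma 6 gives $\lambda_{N'}(j)+\theta\ge R$ for every $j\in H\cap G$. In this case $\Lambda(H)=0$.

Assume that $w_{N'}(H)<2nR$. By Lemma 6, every $j\in H\cap G$ satisfies
$$-\varphi'(\lambda_{N'}(j))\le\frac1{\lambda_{N'}(j)+\theta}\le\frac{2n}{w_{N'}(H)}.$$
Since $z-1\le2\ln z$ for $1\le z\le2$, we obtain
$$\Lambda(H)\le2n\,\frac{w_N(H)-w_{N'}(H)}{w_{N'}(H)}\le4n\ln\frac{w_N(H)}{w_{N'}(H)}.$$
Both $w_N(H)$ and $w_{N'}(H)$ are less than $4nR$, so the last logarithm is the decrease of the term of $H$ in $\Psi$. This proves (5). Together with (3) and $\Psi(N)\ge\Psi(N')$, it proves the lemma for short steps.

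Now assume that the step is not short. Then some $H$ satisfies $w_{N'}(H)<2nR$ and $w_N(H)>2w_{N'}(H)$. Hence $\Psi(N)-\Psi(N')\ge\ln2$.

Choose a positive integer $\nu$ with $c'(G)-c(G)\le\nu n\theta$, and define
$$K_t:=\Big(p',\ c+\frac t\nu(c'-c),\ D'\Big)\qquad(t=0,1,\dots,\nu).$$
The network $K_0$ is feasible because $N\to N'$, and $K_\nu=N'$. By taking convex combinations of flows, we see that every $K_t$ is feasible, and hence intermediate. All $K_t$ have the same edge set, so
$$N\to K_0\to K_1\to\dots\to K_\nu=N'.$$
In each of these steps, $w(H)$ decreases by at most $n\theta$, and it stays at least $n\theta$ by Lemma 6. Thus, all these steps are short. Summing (5) over them gives $\Phi(N)-\Phi(N')+4n(\Psi(N)-\Psi(N'))\ge0$. Since $d\le\ln(R/\theta)=\sqrt n$, we conclude that
$$\Pi(N)-\Pi(N')\ge n\,(\Psi(N)-\Psi(N'))\ge n\ln2\ge\frac{d^2}2.$$
This completes the proof. ∎

*Proof of Theorem 2.* It suffices to prove that $b-a+1\le30n^{5/2}$. By Lemma 7, $\Pi$ does not increase in any step of the descents between $N_a$ and $N_b$.

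Call an index $\tau$ with $a\le\tau<b$ *high* if $\delta(N_\tau)\ge R$. Consider the descent $M_0\to\dots\to M_h$ from $N_\tau$ to $N_{\tau+1}$ for a high index $\tau$. For $1\le t\le\ell$, let $d_t$ be the number $d$ of Lemma 7 for the step $M_{t-1}\to M_t$ and the buyer $i_t$. By (2) with $\xi=\ln\rho$,
$$\sum_{t=1}^\ell d_t\ge\ln\frac R\theta=\sqrt n.$$
Lemma 7 and the Cauchy–Schwarz inequality now give
$$\Pi(N_\tau)-\Pi(N_{\tau+1})\ge\frac12\sum_{t=1}^\ell d_t^2\ge\frac{n}{2\ell}\ge\frac12.$$
By (4), there are at most $22n^{5/2}$ high indices.

If all indices in $\{a,\dots,b-1\}$ are high, then we are done. Otherwise, let $\tau$ be the first one that is not high. Then $\tau-a\le22n^{5/2}$, and
$$Q(N_\tau)\le nR^2=n^5\exp(2\sqrt n)\,T(N_b)^2,\qquad Q(N_b)\ge\frac{T(N_b)^2}{n}.$$
By Lemma 5, $Q(N_b)\le\exp(-(b-\tau)/n^2)\,Q(N_\tau)$. Therefore,
$$b-\tau\le n^2(2\sqrt n+6\ln n)\le7n^{5/2}.$$
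Hence $b-a+1\le29n^{5/2}+1\le30n^{5/2}$. ∎

### 5.2. Encoding lengths

The algorithm multiplies prices by numbers that are computed from other prices. Thus, we still have to exclude that the encoding lengths double from phase to phase.

For coprime integers $y$ and $z\ne0$, define the *height* $\langle y/z\rangle:=\log_2\max\{|y|,|z|\}$. For rational numbers $x$ and $x'$, we have $\langle xx'\rangle\le\langle x\rangle+\langle x'\rangle$ and $\langle x\pm x'\rangle\le\langle x\rangle+\langle x'\rangle+1$. If $x\neq 0$, then $\langle1/x\rangle=\langle x\rangle$.

**Lemma 8.** *Assume that $e$ and $u$ are rational, with total encoding length $\beta$. Then every price and every multiplier $x$ in the DPSV algorithm has height $O(n^{9/2}\beta)$.*

*Proof.* We call a number *simple* if its height is $O(n\beta)$, where the constant does not depend on the phase. The initial prices are simple. If two goods are connected in $(V,E(p))$, then the ratio of their prices is a product of ratios of utilities along a path. Such a ratio has height $O(\beta)$, and a sum of at most $n$ such ratios is simple.

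Consider a phase that starts with prices $p$ and ends with prices $q$. Let $\delta$ be the maximum surplus at its beginning. Let $I_1,J_1$ be the sets used in its first execution of Step 3, and let $I^*,J^*$ be those used in its last one.

Let $j\in J_1$, and let $C$ be the component containing $j$ of the subgraph of $(V,E(p))$ induced by $I_1\cup J_1$. By statement (B) in the proof of Lemma 4, no flow enters or leaves $C$. Hence $p(C\cap G)=e(C\cap B)-\delta\,|C\cap B|$. Since $p(C\cap G)/p(j)$ is simple, there are simple positive numbers $\mu_j$ and $\eta_j$ such that
$$p(j)=\mu_j-\eta_j\delta\qquad(j\in J_1).\tag{6}$$

An edge incident to a buyer in $I$ remains an equality edge until the end of the phase. Each buyer added to $I$ has a common neighbor with an earlier member of $I$. Thus, every good in $J^*$ is connected in $(V,E(q))$ to a good in $J_1$.

Let $S$ be an inclusion-wise minimal set attaining $x_1$ in the last iteration. By minimality, $S$ and its neighbors in $I^*$ form a connected graph. Since $q(S)$ is a sum of budgets, $q(j)$ is simple for every $j\in S$. Consequently, $q(l)$ is simple for some $l\in J_1$.

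All prices in $J_1$ are multiplied by the same factor during the phase. Eliminating $\delta$ from (6), we obtain, for every $j\in J_1$,
$$q(j)=q(l)\,\frac{p(j)}{p(l)}=q(l)\Big(\frac{\eta_j}{\eta_l}+\frac{\mu_j-\mu_l\eta_j/\eta_l}{p(l)}\Big).$$
In the last expression, $p(l)$ occurs only once, and all other numbers are simple. Hence $\langle q(j)\rangle\le\langle p(l)\rangle+O(n\beta)$. By connectivity, the same bound holds for every $j\in J^*$. The prices outside $J^*$ do not change.

Thus, a phase increases the largest height of a price by $O(n\beta)$. By Lemma 4 and Theorem 2, all prices at the ends of phases have height $O(n^{9/2}\beta)$.

It remains to consider the numbers inside the phase. Assume that it has $\ell$ iterations, and let $y_t$ be the product of its first $t$ multipliers. Then $y_0=1$ and $y_\ell=q(l)/p(l)$. For $1\le t<\ell$, some good $j$ belongs to $J$ for the first time in iteration $t+1$, and then $y_t=y_\ell\,p(j)/q(j)$. Hence every $y_t$ has height $O(n^{9/2}\beta)$. Every multiplier has the form $y_t/y_{t-1}$, and every price during the phase has the form $p(j)\,y_t/y_{t'}$. This completes the proof. ∎

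*Proof of Theorem 1.* By Lemma 4 and Theorem 2, there are at most $30n^{7/2}$ phases, each with fewer than $n$ iterations. When the algorithm halts, $(p,p,\emptyset)$ is feasible and has total surplus zero. Thus, the output prices are equilibrium prices.

A balanced flow and the number $x_1$ can each be computed in strongly polynomial time by $O(n)$ maximum flow computations [1]. These subroutines depend only on the market, the current prices, and the sets $I$ and $D$. By Lemma 8, their inputs have polynomial encoding length when the data are rational. The rest of an iteration takes $O(n+m)$ operations on numbers of polynomial length. ∎

In total, the algorithm uses $O(n^{11/2})$ maximum flow computations. Each iteration can also be carried out in $O(nm\log(n^2/m))$ time, by computing the balanced flow as in [6, 8] and $x_1$ by parametric maximum flow [7]. The running time is then $O(n^{11/2}m\log(n^2/m))$.

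Finally, Theorem 2 does not assume that the capacities are equal to the prices, so the bound on the number of phases also covers supplies that depend on the prices. Let the value of the supply of good $j$ at price $z$ be $v_j(z)$, where $v_j$ is an increasing bijection of $\mathbb{R}_{++}$. Use the capacities $c(j)=v_j(p(j))$, and start from any prices for which the network is feasible. Let $x_1$ be the smallest $x$ such that $\sum_{j\in S}v_j(xp(j))=e(\Gamma_p(S)\cap I)$ for some non-empty $S\subseteq J$. In the proof of Lemma 4, only the construction of $g$ changes: the payments for $j\in J$ are multiplied by $v_j(xp(j))/v_j(x_1p(j))$. Hence, if $x_1$ is computed exactly, the market again clears after at most $30n^{7/2}$ phases.

## References

[1] N. R. Devanur, C. H. Papadimitriou, A. Saberi, V. V. Vazirani, Market equilibrium via a primal–dual algorithm for a convex program, *Journal of the ACM* 55 (5) (2008) 22:1–22:18.

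[2] R. Duan, K. Mehlhorn, A combinatorial polynomial algorithm for the linear Arrow–Debreu market, *Information and Computation* 243 (2015) 112–132.

[3] V. V. Vazirani, Spending constraint utilities with applications to the adwords market, *Mathematics of Operations Research* 35 (2) (2010) 458–478.

[4] V. V. Vazirani, The notion of a rational convex program, and an algorithm for the Arrow–Debreu Nash bargaining game, *Journal of the ACM* 59 (2) (2012) 7:1–7:36.

[5] X. Bei, J. Garg, M. Hoefer, K. Mehlhorn, Computing equilibria in markets with budget-additive utilities, in: *Proceedings of the 24th Annual European Symposium on Algorithms*, 2016, pp. 8:1–8:14.

[6] O. Darwish, K. Mehlhorn, Improved balanced flow computation using parametric flow, *Information Processing Letters* 116 (9) (2016) 560–563.

[7] G. Gallo, M. D. Grigoriadis, R. E. Tarjan, A fast parametric maximum flow algorithm and applications, *SIAM Journal on Computing* 18 (1) (1989) 30–55.

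[8] N. Kamiyama, A note on balanced flows in equality networks, *Information Processing Letters* 145 (2019) 74–76.

[9] N. Megiddo, Optimal flows in networks with multiple sources and sinks, *Mathematical Programming* 7 (1) (1974) 97–107.

[10] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Mathematics of Operations Research* 5 (2) (1980) 186–196.

[11] J. B. Orlin, Improved algorithms for computing Fisher's market clearing prices, in: *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010, pp. 291–300.

[12] L. A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, *SIAM Journal on Computing* 45 (5) (2016) 1729–1761.

[13] J. Garg, L. A. Végh, A strongly polynomial algorithm for linear exchange markets, *Operations Research* 71 (2) (2023) 487–505.

[14] J. Garg, S. Taherijam, V. V. Vazirani, A strongly polynomial algorithm for Arctic auctions, arXiv:2604.24756 (2026).

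[15] A. V. Goldberg, R. E. Tarjan, Finding minimum-cost circulations by canceling negative cycles, *Journal of the ACM* 36 (4) (1989) 873–886.

[16] A. Tamir, Least majorized elements and generalized polymatroids, *Mathematics of Operations Research* 20 (3) (1995) 583–589.

[17] J. B. Orlin, A faster strongly polynomial minimum cost flow algorithm, *Operations Research* 41 (2) (1993) 338–350.
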